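\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\V}{\mathcal{V}}

\title{The Canonical Angles between the Krylov Subspaces and the Dominant
Singular Subspaces for Linear Discrete Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LSQR, CGLS, CGME and LSMR take their $k$th iterates for the ill-posed problem
$\min\|Ax-b\|$ from one Krylov subspace $\V_k^R$. Jia bounded from above the
largest angle between $\V_k^R$ and the dominant right singular subspace $\V_k$ of
$A$. Assuming simple singular values and nonzero Fourier coefficients of $b$, we
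estimate from both sides every canonical angle between $\V_k^R$ and $\V_j$,
$j\le k$. If $\sigma_{i+1}\le\sigma_i/\rho$ with $\rho>1$ and the Fourier
coefficients decrease in modulus, each tangent is determined within an explicit
factor $1+\mathcal O(\rho^{-2})$. If $\sigma_i=\zeta i^{-\alpha}$ with
$\alpha>\frac12$, the exponential rates of the tangents are given by a constrained
equilibrium problem. For this spectrum, the discrete Picard model with Gaussian
white noise, and $n\ge\max\{4k,k^{1+1/\alpha}\}$ unknowns, the following holds
with high probability. The largest tangent equals $e^{k\Phi(j/k)}$ up to a factor
polynomial in $k$, where $\Phi$ is explicit and changes sign at
$c_\alpha=\Gamma(\frac12+\frac1{2\alpha})/(\sqrt\pi\,\Gamma(1+\frac1{2\alpha}))$.
Thus $\V_k^R$ captures $\V_j$ up to $j=c_\alpha k+o(k)$ and no further. Moreover,
$k\Psi(j/k)+\mathcal O(\log^2k)$ of the angles are close to $\pi/2$, with $\Psi$
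explicit, and all but $\mathcal O(\log^2k)$ of the others are close to zero.
\end{abstract}

\section{Introduction and Preliminaries}\label{intro}

This paper is about the Krylov subspaces used to solve the linear discrete
ill-posed problem
\begin{equation}\label{problem}
\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad b=b_{true}+e,
\end{equation}
where $\|\cdot\|$ is the 2-norm and $e$ is noise. Let $(\sigma_i,u_i,v_i)$ be the
singular triplets of $A$. We work in exact arithmetic and always assume that
\[
\sigma_1>\sigma_2>\cdots>\sigma_n>0,\qquad u_i^Tb\ne0,\quad i=1,\ldots,n.
\]
The second condition holds with probability one for Gaussian white noise.
Problem \eqref{problem} is called severely ill-posed when the $\sigma_i$ decay like
$\rho^{-i}$ with $\rho>1$. When they decay like $i^{-\alpha}$, it is called
moderately ill-posed for $\alpha>1$ and mildly ill-posed for
$\frac12<\alpha\le1$. A standard model for the data \cite{hansen} is
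\begin{equation}\label{picard}
|u_i^Tb_{true}|=\sigma_i^{1+\beta},\quad\beta>0,\qquad
e\sim\mathcal N(0,\eta^2I),\quad\eta>0.
\end{equation}

The truncated SVD method looks for a regularized solution in
$\V_j=span\{v_1,\ldots,v_j\}$. LSQR \cite{paige} and the related solvers CGLS, CGME
and LSMR look for one in $\V_k^R=\mathcal K_k(A^TA,A^Tb)$. It is therefore natural
to ask how these two subspaces are situated relative to each other.

Huang and Jia \cite{huangjia} expressed the largest angle between $\V_k$ and
$\V_k^R$ by an explicit matrix $\Delta_k$, for which
$\|\tan\Theta(\V_k,\V_k^R)\|=\|\Delta_k\|$. Jia \cite[Theorems 4.2--4.4]{jia}
sharpened their estimates to
\begin{equation}\label{old1}
\|\Delta_k\|\le\frac{\sigma_{k+1}}{\sigma_k}
\frac{\max_{i>k}|u_i^Tb|}{\min_{i\le k}|u_i^Tb|}
\left(1+\mathcal O(\rho^{-2})\right)
\end{equation}
for severely ill-posed problems with suitable $\rho$, and to
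\begin{equation}\label{old2}
\|\Delta_k\|\le\frac{\max_{i>k}|u_i^Tb|}{\min_{i\le k}|u_i^Tb|}
\sqrt{\frac{k^2}{4\alpha^2-1}+\frac{k}{2\alpha-1}}\;
\max_{i\le k}\prod_{s\le k,\,s\ne i}\frac{\sigma_s^2}{|\sigma_i^2-\sigma_s^2|}
\end{equation}
for $\sigma_i=\zeta i^{-\alpha}$. The last factor in \eqref{old2} is approximated
in \cite{jia} by $1+k/(2\alpha+1)$ for large $\alpha$ and is otherwise computed
numerically. These bounds underlie the later study \cite{jia2} of low rank
approximations and Ritz values.

The bounds \eqref{old1} and \eqref{old2} are one-sided, concern one angle, and
compare subspaces of equal dimension. In the experiments of \cite{jia} on
moderately and mildly ill-posed problems this angle soon approaches $\pi/2$. It
then shows only that some direction of $\V_k$ has been missed. It does not show how
many directions are missed, or which $\V_j$ are captured. We answer these questions
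by estimating all the canonical angles $\phi_1\ge\cdots\ge\phi_j$ between $\V_j$
and $\V_k^R$ for $j\le k<n$. Our main results are as follows.

\begin{enumerate}
\item[(i)] If $\sigma_{i+1}\le\sigma_i/\rho$ with any $\rho>1$,
Theorem~\ref{severe} bounds every nonzero $\tan\phi_\ell$ from both sides. The
bounds agree up to an explicit constant when the $|u_i^Tb|$ decrease. The upper
bound for $j=k$, $\ell=1$ is \eqref{old1}.

\item[(ii)] If $\sigma_i=\zeta i^{-\alpha}$, $\alpha>\frac12$,
Theorem~\ref{allangles} identifies $\log\tan\phi_\ell$ with a difference of two
equilibrium constants. Under \eqref{picard}, the error is
$\mathcal O(\log n+k/(j-\ell+1))$ with high probability.

\item[(iii)] For the same singular values and $2\le k\le n/4$,
Theorem~\ref{explicit} gives explicit formulas for the size of $\tan\phi_1$ and for
the number of large angles. Under \eqref{picard} and for $n\ge k^{1+1/\alpha}$,
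they yield, with high probability,
\[
\log\tan\phi_1=k\Phi(j/k)+\mathcal O(\log k),\qquad
\sum_{\ell=1}^j\sin^2\phi_\ell=k\Psi(j/k)+\mathcal O(\log^2k),
\]
uniformly in $j$, $n$ and the noise level. The function $\Phi$ is negative below a
constant $c_\alpha<1$ and positive above it.
\end{enumerate}

We make use of several ideas from the literature. Upper bounds for the angles
between a Krylov subspace and dominant eigenvectors go back to Saad \cite{saad};
see also \cite{drineas}. The Lagrange polynomials that we use come from
\cite{huangjia,jia}, where the nodes are always $\sigma_1^2,\ldots,\sigma_k^2$; we
let the nodes vary. Constrained equilibrium problems were introduced for discrete
orthogonal polynomials by Rakhmanov \cite{rakhmanov} and developed by Dragnev and
Saff \cite{dragnev}. Kuijlaars \cite{kuijlaars} and Beckermann and Kuijlaars
\cite{bk} applied them to Ritz values and to CG for sequences of matrices with a
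limiting eigenvalue distribution. Writing the extremal measure as a superposition
of arcsine laws belongs to that theory, and $c_\alpha$ is the constant that it
suggests for a power law. Orthogonal polynomials on particular nodes accumulating
at zero are studied in \cite{goh,wu}. Our use of Zolotarev numbers follows
Beckermann and Townsend \cite{bt}. What we add is a pair of interpolation bounds
for each angle, and an equilibrium problem that prescribes the masses on the two
sides of $\sigma_j^2$ separately. Together they give two-sided, non-asymptotic
estimates, including for angles that tend to $\pi/2$.

Section~\ref{prelim} recalls Lanczos bidiagonalization and characterizes the
angles. Section~\ref{general} contains two results valid for any distribution of
singular values. Sections~\ref{secsevere} and \ref{secpower} treat the three kinds
of ill-posed problems, Section~\ref{secritz} draws consequences for the Ritz
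values, and Section~\ref{concl} concludes.

Throughout, $1\le j\le k<n$, and
\[
\lambda_i=\sigma_i^2,\qquad d_i=\sigma_iu_i^Tb,\qquad
H=\{1,\ldots,j\},\qquad T=\{j+1,\ldots,n\}.
\]
For a vector $x$ we write $x_i=v_i^Tx$ and $x_I=(x_i)_{i\in I}$. The submatrix of
$M$ with rows in $I$ and columns in $J$ is $M_{I,J}$.

\section{Lanczos bidiagonalization and the canonical angles}\label{prelim}

Started with $b$, $k$ steps of Lanczos bidiagonalization give
$AQ_k=P_{k+1}B_k$. Here $B_k$ is bidiagonal, $P_{k+1}$ and $Q_k$ have orthonormal
columns, and the columns of $Q_k$ span $\V_k^R$. The Ritz values
$\theta_1^{(k)}>\cdots>\theta_k^{(k)}$ are the singular values of $B_k$, and hence
of $AQ_k$.

The map $p\mapsto x(p)=p(A^TA)A^Tb$ is a bijection from the polynomials of degree
less than $k$ onto $\V_k^R$, and
\begin{equation}\label{coord}
x(p)_i=d_i\,p(\lambda_i),\qquad i=1,\ldots,n.
\end{equation}
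The cosines of the canonical angles are the singular values of
$(v_1,\ldots,v_j)^TQ_k$. By \eqref{coord} and interpolation this matrix has rank
$j$, so $\phi_1<\pi/2$. The quadratic form $\|x_H\|^2$ on $\V_k^R$ has the
eigenvalues $\cos^2\phi_j\ge\cdots\ge\cos^2\phi_1$, followed by $k-j$ zeros. The
Courant--Fischer theorem therefore gives
\begin{equation}\label{minmax}
\tan\phi_\ell=\min_{\dim\mathcal X=j-\ell+1}\ \max_{0\ne x\in\mathcal X}
\frac{\|x_T\|}{\|x_H\|},\qquad
\cot\phi_\ell=\min_{\dim\mathcal Y=k-j+\ell}\ \max_{0\ne x\in\mathcal Y}
\frac{\|x_H\|}{\|x_T\|},
\end{equation}
where $\mathcal X$ and $\mathcal Y$ are subspaces of $\V_k^R$ and the value
$\infty$ is allowed. Since $\dim(\V_j\cap\V_k^R)\ge j+k-n$, we have $\phi_\ell=0$
for $\ell>n-k$.

\section{A $\tan\Theta$ theorem for all the canonical angles}\label{general}

For a set $S\subset\{1,\ldots,n\}$ of $k$ indices, define
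\begin{equation}\label{defM}
M_{mi}=\frac{d_m}{d_i}L_i(\lambda_m),\qquad
L_i(\lambda)=\prod_{s\in S\setminus\{i\}}\frac{\lambda-\lambda_s}{\lambda_i-\lambda_s},
\qquad i\in S,\ m\notin S.
\end{equation}
For $S=\{1,\ldots,k\}$ this matrix is $\Delta_k$. Other choices of $S$ give access
to the other angles and to lower bounds.

\begin{lemma}\label{interp}
Let $|S|=k$ and $|H\setminus S|=\ell$. Then
\[
\tan\phi_{\ell+1}\le\|M_{T\setminus S,\,H\cap S}\|\quad\text{if }\ell<j,\qquad
\cot\phi_\ell\le\|M_{H\setminus S,\,T\cap S}\|\quad\text{if }\ell\ge1.
\]
\end{lemma}

\begin{proof}
By \eqref{coord} and Lagrange interpolation, the coordinates $x_S$ of
$x\in\V_k^R$ can be prescribed freely, and $x_m=\sum_{i\in S}M_{mi}x_i$ for
$m\notin S$. The vectors with $x_{T\cap S}=0$ form a subspace of dimension
$|H\cap S|=j-\ell$. On it,
\[
\|x_T\|=\|M_{T\setminus S,H\cap S}\,x_{H\cap S}\|
\le\|M_{T\setminus S,H\cap S}\|\,\|x_H\|.
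\]
The vectors with $x_{H\cap S}=0$ form a subspace of dimension $k-j+\ell$, on which
$\|x_H\|\le\|M_{H\setminus S,T\cap S}\|\,\|x_T\|$. Now apply \eqref{minmax}.
\end{proof}

The next result shows that the tangents decay geometrically with $\ell$, whatever
$b$ is. It adapts \cite[Theorem 2.1]{bt} to subspaces of unequal dimension. We need
Zolotarev's bound in the following form
\cite[Corollary 3.2, Theorem 3.3 and the proof of Corollary 4.2]{bt}. Let
$E_1=[a_1,a_2]$ and $E_2=[a_3,a_4]$ with $a_1<a_2<a_3<a_4$. For each $r\ge1$ there
is a real rational function $R=p_1/p_2$ with $\deg p_1,\deg p_2\le r$ such that
\begin{equation}\label{zol}
\frac{\max_{E_1}|R|}{\min_{E_2}|R|}\le4\exp\left(-\frac{\pi^2r}{\log(16\gamma)}\right),
\qquad\gamma=\frac{(a_3-a_1)(a_4-a_2)}{(a_3-a_2)(a_4-a_1)}.
\end{equation}

\begin{theorem}\label{decay}
Let $g_j=\log\bigl(16\sigma_j^2/(\sigma_j^2-\sigma_{j+1}^2)\bigr)$. Then
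\[
\tan\phi_{\ell+r}\le4e^{-\pi^2r/g_j}\tan\phi_\ell,\qquad1\le\ell\le\ell+r\le j.
\]
\end{theorem}

\begin{proof}
We may assume $r\ge1$. Take $E_1=[0,\lambda_{j+1}]$ and
$E_2=[\lambda_j,\lambda_1]$, so that $\log(16\gamma)\le g_j$, and take $R$ in lowest
terms. Let $\mathcal X$ attain the first minimum in \eqref{minmax}. The vectors
$x(p_2p)$ with $\deg p<k-r$ form a subspace of codimension $r$ in $\V_k^R$. Hence
$\mathcal X$ contains a subspace of such vectors of dimension $j-\ell-r+1$. Map it
into $\V_k^R$ by the injective linear map $x=x(p_2p)\mapsto x'=x(p_1p)$. By
\eqref{coord},
\[
\|x'_T\|\le\max_{E_1}|R|\,\|x_T\|,\qquad\|x'_H\|\ge\min_{E_2}|R|\,\|x_H\|.
\]
The assertion follows from \eqref{zol} and \eqref{minmax} applied to the image.
\end{proof}

\begin{remark}
For $0<\epsilon<\pi/4$, at most $1+\pi^{-2}g_j\log(4\cot^2\epsilon)$ angles lie in
$[\epsilon,\pi/2-\epsilon]$. For $\sigma_i=\zeta i^{-\alpha}$ with
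$\alpha>\frac12$ we have $g_j\le\log(16(j+1))$, so only logarithmically many angles
are of intermediate size.
\end{remark}

\section{Estimates for severely ill-posed problems}\label{secsevere}

For $\rho>1$ define
\[
\Pi=\prod_{s=1}^\infty(1-\rho^{-2s}),\qquad
\kappa=\frac1{(1-\rho^{-2})\Pi^2}=1+3\rho^{-2}+\mathcal O(\rho^{-4})
\quad(\rho\to\infty).
\]

\begin{theorem}\label{severe}
Assume that $\sigma_{i+1}\le\sigma_i/\rho$ for all $i$, with $\rho>1$. For
$1\le\ell\le\min\{j,n-k\}$ put $a=j-\ell+1$, $a'=k+\ell$ and
\[
R_\ell=\frac{\sigma_{a'}}{\sigma_a}\prod_{s=j+1}^{a'-1}\frac{\sigma_s^2}{\sigma_a^2}.
\]
Then
\begin{equation}\label{severebound}
\frac1\kappa\,\frac{\min_{j<i\le a'}|u_i^Tb|}{\max_{a\le i\le j}|u_i^Tb|}\,R_\ell
\le\tan\phi_\ell\le
\kappa\,\frac{\max_{i\ge a'}|u_i^Tb|}{\min_{i\le a}|u_i^Tb|}\,R_\ell.
\end{equation}
If the $|u_i^Tb|$ are nonincreasing, both quotients equal $|u_{a'}^Tb|/|u_a^Tb|$.
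\end{theorem}

\begin{proof}
We have $|\lambda_s-\lambda_i|\ge(1-\rho^{-2|s-i|})\max\{\lambda_s,\lambda_i\}$, and
each value of $|s-i|$ occurs at most twice for fixed $i$. So for any $S$,
\begin{equation}\label{Lbound}
|L_i(\lambda_m)|\le\Pi^{-2}\prod_{s\in S\setminus\{i\}}
\frac{\max\{\lambda_s,\lambda_m\}}{\max\{\lambda_s,\lambda_i\}}.
\end{equation}

First take $S=\{1,\ldots,a\}\cup\{j+1,\ldots,a'-1\}$, for which
$|H\setminus S|=\ell-1$. For $i\le a$ and $m\ge a'$, the product in \eqref{Lbound}
equals $\prod_{s\in S,\,s>i}\lambda_s/\lambda_i$, which is at most
$\prod_{s=j+1}^{a'-1}\lambda_s/\lambda_a$. Also
$\sigma_m/\sigma_i\le\rho^{-(m-a')-(a-i)}\sigma_{a'}/\sigma_a$. Hence
\[
|M_{mi}|\le\Pi^{-2}\rho^{-(m-a')-(a-i)}\frac{|u_m^Tb|}{|u_i^Tb|}R_\ell.
\]
We bound the 2-norm by the Frobenius norm and sum two geometric series.
Lemma~\ref{interp} then gives the upper bound in \eqref{severebound}.

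Next take $S=\{1,\ldots,a-1\}\cup\{j+1,\ldots,a'\}$, for which
$|H\setminus S|=\ell$. Let $a\le m\le j<i\le a'$. The factors in \eqref{Lbound} with
$s<a$ equal one, and the product of the others is
\[
\frac{\lambda_m^{a'-j-1}}{\lambda_i^{a'-i}\prod_{s=j+1}^{i-1}\lambda_s}
\le\prod_{s=j+1}^{a'-1}\frac{\lambda_a}{\lambda_s}.
\]
Since $\sigma_m/\sigma_i\le\rho^{-(m-a)-(a'-i)}\sigma_a/\sigma_{a'}$, we obtain
\[
|M_{mi}|\le\Pi^{-2}\rho^{-(m-a)-(a'-i)}\frac{|u_m^Tb|}{|u_i^Tb|}R_\ell^{-1}.
\]
The same summation and the bound for $\cot\phi_\ell$ in Lemma~\ref{interp} give the
lower bound.
\end{proof}

\begin{remark}
For $\sigma_i=\zeta\rho^{-i}$ we have
$R_\ell=\rho^{-(k-j+2\ell-1)^2+\ell(\ell-1)}$. For $j=k$ this is
$\rho^{-(3\ell^2-3\ell+1)}$. So although $R_1=\rho^{-1}$ does not decrease with $k$,
the following $R_\ell$ are superexponentially small in $\ell$. For $\ell=1$ it is
$\rho^{-(k-j+1)^2}$, which measures the gain from $k-j$ additional iterations.
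\end{remark}

\section{Estimates for moderately and mildly ill-posed problems}\label{secpower}

In this section we use the model of \cite{jia},
\begin{equation}\label{power}
\sigma_i=\zeta i^{-\alpha},\qquad i=1,\ldots,n,\quad\alpha>\tfrac12.
\end{equation}
The letter $C$ denotes positive constants that depend only on $\alpha$ and may
change from line to line. The right-hand side enters only through
\[
\chi_N=\frac{\|A^Tb\|}{\min_{i\le N}|d_i|}\ge1,\qquad N\le n.
\]
We first show that $\chi_N$ is of polynomial size at every noise level.

\begin{prop}\label{noise}
Assume \eqref{picard} and \eqref{power}, and let $N\le n$ and $0<\delta<1$. With
probability at least $1-\delta$,
\[
\chi_N\le4\sqrt{\frac{2\alpha}{2\alpha-1}}\;\delta^{-3/2}N^{1+\alpha(2+\beta)}.
\]
\end{prop}

\begin{proof}
Put $\gamma_i=\max\{\sigma_i^{1+\beta},\eta\}$. These numbers are nonincreasing, and
$\gamma_1/\gamma_N\le N^{\alpha(1+\beta)}$. On $[-\gamma_i/2,\gamma_i/2]$ the
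density of $u_i^Tb$ is at most $1/(2\gamma_i)$. This is clear if $\gamma_i=\eta$;
otherwise the density is at most
$(\sqrt{2\pi}\,\eta)^{-1}e^{-\gamma_i^2/(8\eta^2)}\le\sqrt{2/\pi}\,e^{-1/2}/\gamma_i$.
So with probability at least $1-\delta/2$ we have
$|u_i^Tb|\ge\delta\gamma_i/(2N)$ for all $i\le N$. The expectation of
$\|A^Tb\|^2$ is at most $2\gamma_1^2\sigma_1^2\cdot2\alpha/(2\alpha-1)$. By Markov's
inequality, $\|A^Tb\|^2$ exceeds $2/\delta$ times this bound with probability at
most $\delta/2$. Combining the two estimates proves the claim.
\end{proof}

The remaining results of this section are deterministic. Scaling $A$ changes
neither the angles nor $\chi_N$, so we take $\zeta=1$ and write
$\lambda(t)=t^{-2\alpha}$ for real $t>0$. A \emph{density of mass $k$} is a
measurable function $f:(0,\infty)\to[0,1]$ with integral $k$. Its distribution
function and its potential are
\[
G(t)=\int_0^tf(u)\,du,\qquad
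U(s)=\int_0^\infty\log|\lambda(s)-\lambda(t)|\,f(t)\,dt.
\]
With $h(u)=\log|1-u^{-2\alpha}|$, which is integrable on $(0,\infty)$, we have
\begin{equation}\label{Uh}
U(s)=k\log\lambda(s)+\int_0^\infty h(t/s)f(t)\,dt,\qquad
|U(s)-k\log\lambda(s)|\le Cs.
\end{equation}
In particular, $U$ is continuous.

\begin{lemma}\label{modulus}
For a density of mass $k$, an integer $m\ge1$ and $m-1<s\le m$,
\[
-C\log(k+1)\le U(s)-U(m)\le2\alpha k\log(m/s)+C\log(k+1).
\]
\end{lemma}

\begin{proof}
Comparing divided differences of the convex functions $t^{-2\alpha}$ and
$t^{2\alpha}$ gives
\[
\frac{|t-s|}{|t-m|}\le\frac{|\lambda(s)-\lambda(t)|}{|\lambda(m)-\lambda(t)|}
\le\Bigl(\frac ms\Bigr)^{2\alpha}\frac{|t-s|}{|t-m|}.
\]
The left side is at least $(1+|t-s|^{-1})^{-1}$, and
$|t-s|/|t-m|\le1+|t-m|^{-1}$. Take logarithms and integrate against $f$. Since
$0\le f\le1$, for any $t_0$ we have
\[
\int_0^\infty\log(1+|t-t_0|^{-1})f(t)\,dt\le2\int_0^{k/2}\log(1+u^{-1})\,du
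\le C\log(k+1).\qedhere
\]
\end{proof}

The following lemma turns Lemma~\ref{interp} into a statement about potentials.

\begin{lemma}\label{discrete}
Let $k<N\le n$ and $D\ge1$, and let $f$ be a density of mass $k$. Let
$S\subset\{1,\ldots,N\}$ have $k$ elements and satisfy
$\bigl|\,|S\cap(0,t]|-G(t)\bigr|\le D$ for all $t>0$. With $\ell=|H\setminus S|$,
\begin{align}
\log\tan\phi_{\ell+1}&\le\max_{T\setminus S}U-\min_{H\cap S}U+CD\log N+\log\chi_N
&&\text{if }\ell<j,\label{up}\\
\log\cot\phi_\ell&\le\max_{H\setminus S}U-\min_{T\cap S}U+CD\log N+\log\chi_N
&&\text{if }\ell\ge1.\label{low}
\end{align}
\end{lemma}

\begin{proof}
Put $P(m)=\sum_{s\in S\setminus\{m\}}\log|\lambda_m-\lambda_s|$. We claim that
\begin{equation}\label{PU}
|P(m)-U(m)|\le CD\log(m+1).
\end{equation}
Let $\tilde h(t)$ be zero on $J=(0,\frac12)\cup(m-\frac12,m+\frac12)$ and equal to
$h(t/m)$ elsewhere. The function $h$ is monotone on $(0,1)$ and on $(1,\infty)$,
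has logarithmic singularities at $0$ and $1$, and tends to zero at infinity. Hence
both the total variation of $\tilde h$ and $\int_J|h(t/m)|\,dt$ are at most
$C\log(m+1)$. Integration by parts gives
\[
\Bigl|\sum_{s\in S}\tilde h(s)-\int_0^\infty\tilde h(t)f(t)\,dt\Bigr|\le CD\log(m+1).
\]
Since $P(m)=|S\setminus\{m\}|\log\lambda_m+\sum_{s\in S}\tilde h(s)$, the claim
follows from \eqref{Uh}.

For $i\in S$ and $m\notin S$, definition \eqref{defM} gives
\[
|M_{mi}|=\frac{|d_m|}{|d_i|}\,\frac{e^{P(m)-P(i)}}{|\lambda_m-\lambda_i|},\qquad
|\lambda_m-\lambda_i|\ge\lambda(N)-\lambda(N+1)\ge N^{-C}.
\]
As $\sum_md_m^2=\|A^Tb\|^2$, the Frobenius norm of any block of $M$ is at most
$\sqrt k\,N^C\chi_N\exp(\max_mP(m)-\min_iP(i))$, where $m$ and $i$ run over its rows
and columns.

Put $m_0=2kN$. For indices up to $m_0$, \eqref{PU} replaces $P$ by $U$ at the cost
$CD\log N$. If $m_0<m\le n$, then $m_0\in T\setminus S$ and
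$\lambda_{m_0}\le\lambda_s/(2k)$ for all $s\in S$. Therefore
$P(m)\le\sum_{s\in S}\log\lambda_s\le P(m_0)+1$. Now apply Lemma~\ref{interp}.
\end{proof}

We obtain index sets from a density by rounding:
\[
S^+=\{i\ge1:\lceil G(i)\rceil>\lceil G(i-1)\rceil\},\qquad
S^-=\{i\ge1:\lfloor G(i)\rfloor>\lfloor G(i-1)\rfloor\}.
\]
Because $0\le f\le1$, these sets contain $\lceil G(i)\rceil$ and
$\lfloor G(i)\rfloor$ elements of $\{1,\ldots,i\}$, respectively. Their counting
functions differ from $G$ by at most $1$ and $2$. If $i\in S^\pm$, then $f>0$ on a
subset of $(i-1,i)$ of positive measure. If $i\notin S^\pm$, then $f<1$ on such a
subset.

We now introduce the equilibrium problem. For $0<x\le1<\nu$ and
$0<y<\min\{x,\nu-1\}$, consider
\begin{equation}\label{energy}
\begin{gathered}
\text{maximize }\int_0^\nu\!\!\int_0^\nu\log|\lambda(s)-\lambda(t)|\,f(s)f(t)\,ds\,dt\\
\text{subject to }0\le f\le1,\qquad\int_0^xf=x-y,\qquad\int_x^\nu f=1-x+y.
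\end{gathered}
\end{equation}

\begin{lemma}\label{equil}
Problem \eqref{energy} has a unique solution $f$, which we extend by zero. There is
a unique constant $F_H$ such that, almost everywhere on $(0,x)$, we have $U\ge F_H$
where $f>0$ and $U\le F_H$ where $f<1$. The same holds on $(x,\nu)$ with a unique
constant $F_T$.
\end{lemma}

\begin{proof}
The kernel is square integrable, so the objective is weakly continuous on the
feasible set, which is weakly compact in $L^2(0,\nu)$. Thus a maximizer exists. We
have $|\lambda(s)-\lambda(t)|=\lambda(s)\lambda(t)|s^{2\alpha}-t^{2\alpha}|$, and the
total mass is fixed. So the objective is a linear functional minus the logarithmic
energy of the image of $f\,dt$ under $t\mapsto t^{2\alpha}$. This energy is strictly
convex on compactly supported measures of given mass and finite energy
\cite[Lemma I.1.8]{st}, which proves uniqueness.

Within $(0,x)$, the sets $\{f<1\}$ and $\{f>0\}$ have positive measure. The
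essential supremum of $U$ on the first is at most its essential infimum on the
second, since otherwise moving a little mass would increase the objective. The two
sets cover $(0,x)$ and $U$ is continuous, so the two numbers are equal. Their common
value is $F_H$. The argument on $(x,\nu)$ is the same.
\end{proof}

Define $\Lambda(x,y,\nu)=F_T-F_H$. Apart from its arguments, this function depends
only on $\alpha$. It governs all the angles.

\begin{theorem}\label{allangles}
Assume \eqref{power}. For $1\le j\le k<n$ and $1\le\ell\le\min\{j,n-k\}$,
\[
\left|\log\tan\phi_\ell-k\Lambda\Bigl(\frac jk,\frac{\ell-\frac12}k,\frac nk\Bigr)\right|
\le C\Bigl(\log n+\frac k{j-\ell+1}\Bigr)+\log\chi_n.
\]
\end{theorem}

\begin{proof}
Dilate the solution of \eqref{energy} by the factor $k$. We get a density $f$ of
mass $k$ on $(0,n)$ with $G(j)=j-\ell+\frac12$. It satisfies the inequalities of
Lemma~\ref{equil} on $(0,j)$ and $(j,n)$, with constants that we again call $F_H$ and
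$F_T$; now $F_T-F_H=k\Lambda$. Both $S^+$ and $S^-$ consist of $k$ indices in
$\{1,\ldots,n\}$, and
\[
|H\setminus S^+|=\ell-1,\qquad|H\setminus S^-|=\ell.
\]
Put $a=j-\ell+1$, and let $F(i)$ be $F_H$ for $i\in H$ and $F_T$ for $i\in T$. We show
that, for either choice of sign,
\begin{equation}\label{cells}
U(m)\le F(m)+C\log n\quad(m\notin S^\pm),\qquad
U(i)\ge F(i)-C(\log n+k/a)\quad(i\in S^\pm).
\end{equation}

If $m\notin S^\pm$, then $U(s)\le F(m)$ for some $s\in(m-1,m)$, and
Lemma~\ref{modulus} gives the first inequality. If $i\in S^\pm$, then
$U(s)\ge F(i)$ for some $s\in(i-1,i)$. For $i\ge2$ the same lemma gives
\begin{equation}\label{cell1}
U(i)\ge F(i)-4\alpha k/i-C\log n.
\end{equation}
This settles $i\in T$, because there $i>a$.

For $i\in H$ we need one more estimate. Since $G(j)\ge a/2$, there is an
$s\in(a/4,j)$ with $U(s)\ge F_H$. Applying \eqref{Uh} at $s$ and at $i$ gives
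\begin{equation}\label{cell2}
U(i)\ge F_H+2\alpha k\log\frac a{Ki},\qquad i\in H,
\end{equation}
with a constant $K\ge1$ depending only on $\alpha$. If $i\le a/K$, then
$U(i)\ge F_H$. If $i>a/K$ and $i\ge2$, we use \eqref{cell1}. If $i=1>a/K$, then
\eqref{cell2} gives $U(1)\ge F_H-2\alpha k\log K\ge F_H-Ck/a$. This proves
\eqref{cells}.

The theorem follows from \eqref{up} for $S^+$ and \eqref{low} for $S^-$, with $N=n$
and $D=2$.
\end{proof}

When $k$ is small compared with $n$, we can give explicit formulas for the largest
angle and for the index at which the angles pass from large to small. Let
\[
c=c_\alpha=\frac{\Gamma(\frac12+\frac1{2\alpha})}{\sqrt\pi\,\Gamma(1+\frac1{2\alpha})}.
\]
Euler's beta integral gives
\begin{equation}\label{beta}
\frac{2\alpha}\pi\int_0^1\frac{u^\alpha\,du}{\sqrt{1-u^{2\alpha}}}=c,\qquad
\int_0^1\frac{du}{\sqrt{1-u^{2\alpha}}}=\frac1c,
\end{equation}
so $c<1$. For $c<x<1$, let $\tau>x$ be determined by
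\begin{equation}\label{tau}
\int_0^x\frac{dt}{w(t)}=1,\qquad w(t)=\sqrt{1-(t/\tau)^{2\alpha}}.
\end{equation}
There is exactly one such $\tau$, because the integral decreases from $x/c$ to $x$ as
$\tau$ increases from $x$ to $\infty$. Define
\[
\Phi(x)=\begin{cases}
\displaystyle-2\int_{x/c}^1\arccosh\bigl((cy/x)^\alpha\bigr)\,dy,&0<x\le c,\\[3mm]
\displaystyle\sup_{0<s\le x}\left\{\int_0^x\log\left|\frac{w(s)+w(t)}{w(s)-w(t)}\right|dt
-\log\frac{1+w(s)}{1-w(s)}\right\},&c<x<1,\\[3mm]
\displaystyle\sup_{0<s\le1}\left\{-\int_0^1\log\bigl|1-(t/s)^{2\alpha}\bigr|\,dt\right\},&x=1.
\end{cases}
\]
Finally, let $\Psi(x)=0$ for $x\le c$, and
\[
\Psi(x)=x-1+\frac2\pi\int_0^1\arcsin\bigl((cy/x)^\alpha\bigr)\,dy,\qquad c<x\le1.
\]

\begin{theorem}\label{explicit}
Assume \eqref{power}, $2\le k\le n/4$ and $1\le j\le k$. Put
$N=\min\{n,\lceil4k^{1+1/\alpha}\rceil\}$ and
\[
\Omega_k=C\bigl(1+k(k/n)^\alpha\bigr)\log k+\log\chi_N,
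\]
where $C\ge1$ is a sufficiently large constant depending only on $\alpha$. Then
\begin{equation}\label{main1}
\bigl|\log\tan\phi_1-k\Phi(j/k)\bigr|\le\Omega_k,
\end{equation}
and $\Phi(j/k)$ has the sign of $j-ck$. Moreover, with
$\ell_0=\lfloor k\Psi(j/k)\rfloor$,
\begin{equation}\label{main2}
\begin{aligned}
\cot\phi_\ell&\le\exp\bigl(\Omega_k-\pi^2(\ell_0-\ell)/g_j\bigr),&&1\le\ell\le\ell_0,\\
\tan\phi_\ell&\le\exp\bigl(\Omega_k-\pi^2(\ell-\ell_0-1)/g_j\bigr),&&\ell_0<\ell\le j,
\end{aligned}
\end{equation}
where $g_j\le\log(16(j+1))$ is defined in Theorem~\ref{decay}.
\end{theorem}

\begin{proof}
We enlarge the constant in $\Omega_k$ finitely many times without comment.

\emph{Step 1: the index sets.} The two densities of mass $k$ constructed below
satisfy
\begin{equation}\label{tail}
\int_t^\infty f\le k(k/t)^\alpha,\qquad t\ge k.
\end{equation}
For such a density $S^+$ has $k$ elements, and at most
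$k(k/N)^\alpha\le1+k(k/n)^\alpha$ of them exceed $N$. Since $N\ge4k$, the interval
$(N/2,N]$ contains at least $2k$ integers. Replace the elements of $S^+$ that exceed
$N$ by distinct unused integers from this interval, and call the result $S$. At
least one more integer $i'$ of the interval is unused. For $i\in H\cap S$ put
$S_i=(S\setminus\{i\})\cup\{i'\}$. Lemma~\ref{discrete} applies to $S$ and to $S_i$
with $D=3+k(k/n)^\alpha$, and its error term is at most $\Omega_k$. Note that
$H\cap S=H\cap S^+$.

\emph{Step 2: proof of \eqref{main2}, and of \eqref{main1} for $j\le ck$.} For
$\tau>0$ let
\[
\omega_\tau(t)=\frac{2\alpha}{\pi t}\,\frac{(\tau/t)^\alpha}{\sqrt{1-(\tau/t)^{2\alpha}}}
\quad(t>\tau),\qquad\omega_\tau(t)=0\quad(t\le\tau).
\]
The map $\lambda$ carries $\omega_\tau\,dt$ to the arcsine distribution on
$[0,\lambda(\tau)]$. Thus
\begin{equation}\label{arcsine}
\int_t^\infty\omega_\tau=\frac2\pi\arcsin\min\{1,(\tau/t)^\alpha\}\le(\tau/t)^\alpha.
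\end{equation}
By the classical formula for the potential of that distribution
\cite[Section I.3]{st},
\[
\int_0^\infty\log|\lambda(s)-\lambda(t)|\,\omega_\tau(t)\,dt
=\log\frac{\lambda(\tau)}4+2\arccosh\max\{1,(\tau/s)^\alpha\}.
\]
Define $f=\int_0^k\omega_{cy}\,dy$. The substitution $u=cy/t$ gives
\begin{equation}\label{f0}
f(t)=\frac{2\alpha}{\pi c}\int_0^{\min\{1,ck/t\}}\frac{u^\alpha\,du}{\sqrt{1-u^{2\alpha}}}.
\end{equation}
By \eqref{beta}, $f=1$ on $(0,ck]$ and $f<1$ on $(ck,\infty)$. So $f$ is a density of
mass $k$, and \eqref{tail} follows from \eqref{arcsine}. With
$F=\int_0^k\log(\lambda(cy)/4)\,dy$, its potential is
\[
U(s)=F+2\int_0^k\arccosh\max\{1,(cy/s)^\alpha\}\,dy.
\]
Hence $U$ is nonincreasing, $U\ge F$ everywhere, and $U=F$ on $[ck,\infty)$. Every
integer $m\le ck$ belongs to $S$, so $U(m)=F$ for all $m\notin S$.

By \eqref{arcsine}, $j-G(j)=k\Psi(j/k)$. Therefore
$|H\setminus S|=j-\lceil G(j)\rceil=\ell_0$, and $\ell_0<j$ because $G(j)>0$.
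Lemma~\ref{discrete} gives $\log\tan\phi_{\ell_0+1}\le\Omega_k$ and, if $\ell_0\ge1$,
$\log\cot\phi_{\ell_0}\le\Omega_k$. Theorem~\ref{decay} now yields \eqref{main2}.

If $j\le ck$, then $H\subset S$. From \eqref{up} for $S$ and \eqref{low} for $S_j$,
\[
\log\tan\phi_1\le F-U(j)+\Omega_k,\qquad\log\cot\phi_1\le U(j)-F+\Omega_k.
\]
Since $F-U(j)=k\Phi(j/k)$, this proves \eqref{main1}. The sign of $\Phi$ in this
range is evident.

\emph{Step 3: a density for $ck<j<k$.} Let $\tau$ now be $k$ times the solution of
\eqref{tau} for $x=j/k$, and define $w$ with this $\tau$. Then $\tau>j$ and
$\int_0^jdt/w(t)=k$. Put $\xi=\lambda(\tau)$ and $W(z)=\sqrt{1-\xi/z}$. This function
is analytic off $[0,\xi]$, with $W(\infty)=1$ and $W(\lambda(t))=w(t)$. For $q>\xi$
define
\[
\mu_q(y)=\frac1{\pi W(q)(q-y)}\sqrt{\frac{\xi-y}y},\qquad0<y<\xi.
\]
Then
\begin{equation}\label{cauchy}
\frac1{z-q}+\int_0^\xi\frac{\mu_q(y)}{z-y}\,dy=\frac{W(z)}{W(q)(z-q)}.
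\end{equation}
Indeed, the right side vanishes at infinity, has residue one at $q$, and has the
boundary values $\mp\mathrm i\pi\mu_q(y)$ at $y\pm\mathrm i0$. So \eqref{cauchy} is
Cauchy's formula.

Consider the measure formed by a unit mass at $q$ together with $\mu_q\,dy$. Letting
$z\to\infty$ in \eqref{cauchy} shows that its mass is $1/W(q)$. The boundary values
are purely imaginary, so its potential
$\log|z-q|+\int_0^\xi\log|z-y|\,\mu_q(y)\,dy$ is constant on $[0,\xi]$. For $z>\xi$
the potential equals that constant plus
\begin{equation}\label{green}
\frac1{W(q)}\log\frac{1+W(z)}{1-W(z)}-\log\left|\frac{W(q)+W(z)}{W(q)-W(z)}\right|.
\end{equation}
This is because \eqref{green} vanishes at $\xi$, has the singularity $\log|z-q|$, and
has the right side of \eqref{cauchy} as its derivative.

We superpose these measures for $q=\lambda(t')$, $0<t'<j$. In the variable $t$ this
gives
\[
f(t)=\begin{cases}
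1,&0<t\le j,\\
0,&j<t\le\tau,\\
|\lambda'(t)|\int_0^j\mu_{\lambda(t')}(\lambda(t))\,dt',&t>\tau,
\end{cases}
\]
which has mass $\int_0^jdt'/w(t')=k$. To check that $f\le1$, let $t>\tau$, put
$y=\lambda(t)$ and substitute $q=\lambda(t')$. Since
$|\lambda'(t)/\lambda'(t')|\le y/q$, we get
\[
f(t)\le\int_\xi^\infty\frac yq\,\mu_q(y)\,dq
\le\frac1\pi\int_\xi^\infty\frac{\sqrt{\xi-y}}{\sqrt{q-\xi}\,(q-y)}\,dq=1.
\]
Next, $(\xi-y)/(q-y)\le\xi/q\le(j/\tau)^{2\alpha}$ for $q\ge\lambda(j)$. Hence
$f\le k(j/\tau)^{2\alpha}\omega_\tau$ on $(j,\infty)$, and \eqref{tail} follows from
\eqref{arcsine}.

The potential $U$ equals a constant $F$ on $[\tau,\infty)$. Integrating
\eqref{green} over $t'$ and rescaling by $k$ gives
\begin{equation}\label{inf}
F-\inf_{0<s\le j}U(s)=k\Phi(j/k).
\end{equation}
For $j<s<\tau$ and $z=\lambda(s)$, \eqref{cauchy} gives
\[
0<-\frac{dU}{dz}=\int_0^j\frac{W(z)\,dt'}{w(t')(\lambda(t')-z)}\le\frac k{\lambda(j)-z}.
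\]
Integrating from $z=\xi$, we obtain
\begin{equation}\label{void}
U(s)<F\quad(j\le s<\tau),\qquad U(s)\ge F-2k(k/s)^{2\alpha}\quad(s\ge2k).
\end{equation}

For $j=k$ we take $f=1$ on $(0,k]$ and $f=0$ elsewhere, with $\tau=\infty$, $\xi=0$,
$W=w=1$ and $F=\int_0^k\log\lambda(t)\,dt$. Then \eqref{tail} and \eqref{inf} are
immediate, and the same derivative formula gives \eqref{void}.

\emph{Step 4: proof of \eqref{main1} for $ck<j\le k$.} For the density of Step 3 we
have $H\subset S$ and $U\le F$ on $T$. Let $i$ minimize $U$ over $H$. From
\eqref{up},
\[
\log\tan\phi_1\le F-U(i)+\Omega_k.
\]
Every element of $T\cap S_i$ exceeds $\tau$ or $N/2$. By \eqref{void}, $U\ge F-CD$ at
each of them. So \eqref{low} for $S_i$ gives
\[
\log\cot\phi_1\le U(i)-F+\Omega_k.
\]
By Lemma~\ref{modulus}, $U(i)$ differs from $\inf_{0<s\le j}U(s)$ by at most
$C\log k$. Thus \eqref{inf} proves \eqref{main1}. Finally, $U(j)<F$ shows that
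$\Phi(j/k)>0$.
\end{proof}

The next result locates the transition and estimates the Frobenius norm of
$\sin\Theta$.

\begin{corollary}\label{threshold}
Under the assumptions of Theorem~\ref{explicit}, there is a constant $K$ depending
only on $\alpha$ such that, with $\varpi_k=Kk^{1/3}(\Omega_k\log k)^{2/3}$,
\[
\tan\phi_1\le1/k\quad\text{if }j\le ck-\varpi_k,\qquad
\tan\phi_1\ge k\quad\text{if }j\ge ck+\varpi_k.
\]
Furthermore,
$\bigl|\sum_{\ell=1}^j\sin^2\phi_\ell-k\Psi(j/k)\bigr|\le K\Omega_k\log k$.
\end{corollary}

\begin{proof}
We have $\arccosh u\ge\sqrt{2\log u}$ for $u\ge1$, and $\log(cy/x)\ge y-x/c$ for
$x/c\le y\le1$. Hence $\Phi(x)\le-(c-x)^{3/2}/C$ for $x\le c$. The first assertion
follows from \eqref{main1} and $\Omega_k\ge\log k$ when $K$ is large.

For $c<x\le1$, \eqref{beta} and \eqref{f0} give
\[
\Psi'(x)=\frac{2\alpha}{\pi c}\int_{c/x}^1\frac{u^\alpha\,du}{\sqrt{1-u^{2\alpha}}}
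\ge\frac{\sqrt{x-c}}C.
\]
So $j\ge ck+\varpi_k$ implies $\ell_0\ge K^{3/2}\Omega_k\log k/C-1$. The second
assertion follows from \eqref{main2} with $\ell=1$, because $g_j\le C\log k$.

For the last one, write
\[
\sum_{\ell=1}^j\sin^2\phi_\ell-\ell_0
=\sum_{\ell>\ell_0}\sin^2\phi_\ell-\sum_{\ell\le\ell_0}\cos^2\phi_\ell.
\]
By \eqref{main2}, each sum on the right is at most
$\sum_{r\ge0}\min\{1,e^{2\Omega_k-2\pi^2r/g_j}\}\le C\Omega_k\log k$.
\end{proof}

\begin{remark}\label{rates}
Assume \eqref{picard} and $n\ge\max\{4k,k^{1+1/\alpha}\}$. By
Proposition~\ref{noise} with $\delta=1/k$, we have $\Omega_k=\mathcal O(\log k)$ with
probability at least $1-1/k$. The constant depends only on $\alpha$ and $\beta$. On
this event, for a fixed ratio $j/k$, the angle $\phi_1$ is exponentially small if
$j/k<c_\alpha$ and exponentially close to $\pi/2$ if $j/k>c_\alpha$. The transition
takes place within $\mathcal O(k^{1/3}\log^{4/3}k)$ of $c_\alpha k$. Neither the
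threshold nor the rates depend on $\beta$ or $\eta$. Rounded values of the threshold
are
\[
c_{0.6}=0.536,\qquad c_1=2/\pi=0.637,\qquad c_2=0.763,\qquad c_3=0.824.
\]
\end{remark}

\begin{remark}
Under the same assumptions, the case $j=k$ gives
$\|\Delta_k\|=k^{\mathcal O(1)}e^{k\Phi(1)}$, with $\Phi(1)>0$ for every
$\alpha>\frac12$. So for fixed $\alpha$, however large, the approximation
$1+k/(2\alpha+1)$ to the last factor of \eqref{old2} cannot remain valid as $k$ grows.
For $\alpha=1$ we find $e^{\Phi(1)}=s^2/(1-s^2)\approx2.277$, where
$s\operatorname{artanh}s=1$, and
\[
\Psi(1)=\frac2\pi\arcsin\frac2\pi+\sqrt{1-\frac4{\pi^2}}-1\approx0.211.
\]
Thus, although $\|\sin\Theta(\V_k,\V_k^R)\|$ is exponentially close to one, about
$79\%$ of the angles between $\V_k$ and $\V_k^R$ tend to zero.
\end{remark}

\section{The effects of the canonical angles on the Ritz values}\label{secritz}

It is shown in \cite[Theorem 5.1]{jia} that the smallest Ritz value lies below a
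number close to $\sigma_{k+1}$ once the largest angle between $\V_k$ and $\V_k^R$ is
sufficiently close to $\pi/2$. Using all the angles, we can count the Ritz values
above a given level. The count is a non-asymptotic analogue, for the spectrum
\eqref{power}, of the limit distributions in \cite{kuijlaars}.

\begin{theorem}\label{ritz}
For any distribution of the singular values and $1\le\ell\le j\le k<n$,
\begin{equation}\label{ritzbound}
\sigma_j\cos\phi_\ell\le\theta_{j-\ell+1}^{(k)}\le\sigma_{j+1}+\sigma_1\cos\phi_\ell.
\end{equation}
Under the assumptions of Theorem~\ref{explicit}, the number of Ritz values larger
than $(\sigma_j+\sigma_{j+1})/2$ differs from $j-k\Psi(j/k)$ by at most
$C\Omega_k\log k$.
\end{theorem}

\begin{proof}
Let $\mathcal X$ and $\mathcal Y$ attain the minima in \eqref{minmax}. A unit vector
$x\in\mathcal X$ satisfies $\|Ax\|\ge\sigma_j\|x_H\|\ge\sigma_j\cos\phi_\ell$. A unit
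vector $x\in\mathcal Y$ satisfies
$\|Ax\|\le\sigma_{j+1}\|x_T\|+\sigma_1\|x_H\|\le\sigma_{j+1}+\sigma_1\cos\phi_\ell$.
The Courant--Fischer theorem for $AQ_k$ gives \eqref{ritzbound}.

Under \eqref{power}, $\epsilon=(\sigma_j-\sigma_{j+1})/(2\sigma_1)$ is at least
$k^{-C}$. By \eqref{main2} there is a positive integer $r\le C\Omega_k\log k$ such
that $\sin\phi_\ell<\epsilon$ for $\ell\ge\ell_0+r$ and $\cos\phi_\ell<\epsilon$ for
$\ell\le\ell_0-r$. By \eqref{ritzbound}, $\theta_{j-\ell+1}^{(k)}$ lies above
$(\sigma_j+\sigma_{j+1})/2$ in the first case and below it in the second. By
interlacing, at most $j$ Ritz values exceed $\sigma_{j+1}$. Hence the count lies
between $j-\ell_0-r$ and $j-\ell_0+r$.
\end{proof}

In the setting of Remark~\ref{rates}, the inequalities
$\sigma_j\cos\phi_1\le\theta_j^{(k)}\le\sigma_j$ show that $\theta_j^{(k)}$
approximates $\sigma_j$ with exponentially small relative error for any fixed ratio
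$j/k<c_\alpha$. On the other hand, $k\Psi(1)+\mathcal O(\log^2k)$ of the Ritz values
lie below $\sigma_k$.

\section{Conclusions}\label{concl}

We have extended the upper bounds of \cite{jia} for one angle to two-sided estimates
for all the canonical angles between $\V_k^R$ and $\V_j$, $j\le k$. When consecutive
singular values have ratio at most $1/\rho$ and the Fourier coefficients decrease,
each nonzero tangent is known up to a constant depending only on $\rho$. When
$\sigma_i=\zeta i^{-\alpha}$, the tangents are governed by the equilibrium problem
\eqref{energy}. In the setting of Remark~\ref{rates}, $k$ steps capture the dominant
subspace of dimension $c_\alpha k+o(k)$ and no larger one. Mildly and moderately
ill-posed problems then behave in the same way and differ only in the constants.

Three limitations remain. Section~\ref{secpower} assumes the exact power law
\eqref{power}. The rate $\Lambda$ of a general angle is characterized by a concave
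maximization problem and is not given in closed form. Finally, our results concern
subspaces and Ritz values in exact arithmetic, and they make no claim about the
accuracy of the regularized solutions.

\begin{thebibliography}{99}

\bibitem{bk} B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of
conjugate gradients, \emph{SIAM J. Numer. Anal.}, 39 (2001), pp. 300--329.

\bibitem{bt} B. Beckermann and A. Townsend, On the singular values of matrices with
displacement structure, \emph{SIAM J. Matrix Anal. Appl.}, 38 (2017), pp. 1227--1248.
Numbering as in arXiv:1609.09494.

\bibitem{dragnev} P. D. Dragnev and E. B. Saff, Constrained energy problems with
applications to orthogonal polynomials of a discrete variable, \emph{J. Anal. Math.},
72 (1997), pp. 223--259.

\bibitem{drineas} P. Drineas, I. C. F. Ipsen, E.-M. Kontopoulou, and M. Magdon-Ismail,
Structural convergence results for approximation of dominant subspaces from block
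Krylov spaces, \emph{SIAM J. Matrix Anal. Appl.}, 39 (2018), pp. 567--586.

\bibitem{goh} W. M. Y. Goh and J. Wimp, The zero distribution of the Tricomi--Carlitz
polynomials, \emph{Comput. Math. Appl.}, 33 (1997), pp. 119--127.

\bibitem{hansen} P. C. Hansen, \emph{Rank-Deficient and Discrete Ill-Posed Problems},
SIAM, Philadelphia, 1998.

\bibitem{huangjia} Y. Huang and Z. Jia, Some results on the regularization of LSQR for
large-scale discrete ill-posed problems, \emph{Sci. China Math.}, 60 (2017),
pp. 701--718.

\bibitem{jia} Z. Jia, Approximation accuracy of the Krylov subspaces for linear
discrete ill-posed problems, \emph{J. Comput. Appl. Math.}, 374 (2020), 112786;
arXiv:1805.10132.

\bibitem{jia2} Z. Jia, The low rank approximations and Ritz values in LSQR for linear
discrete ill-posed problems, \emph{Inverse Problems}, 36 (2020), 045013;
arXiv:1811.03454.

\bibitem{kuijlaars} A. B. J. Kuijlaars, Which eigenvalues are found by the Lanczos
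method?, \emph{SIAM J. Matrix Anal. Appl.}, 22 (2000), pp. 306--321.

\bibitem{paige} C. C. Paige and M. A. Saunders, LSQR: an algorithm for sparse linear
equations and sparse least squares, \emph{ACM Trans. Math. Software}, 8 (1982),
pp. 43--71.

\bibitem{rakhmanov} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros
of the extremal polynomials of a discrete variable, \emph{Sb. Math.}, 187 (1996),
pp. 1213--1228.

\bibitem{saad} Y. Saad, On the rates of convergence of the Lanczos and the
block-Lanczos methods, \emph{SIAM J. Numer. Anal.}, 17 (1980), pp. 687--706.

\bibitem{st} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External
Fields}, Springer, Berlin, 1997.

\bibitem{wu} X.-B. Wu, Y. Lin, S.-X. Xu, and Y.-Q. Zhao, Uniform asymptotics for
discrete orthogonal polynomials on infinite nodes with an accumulation point,
\emph{Anal. Appl.}, 14 (2016), pp. 705--737.

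\end{thebibliography}

\end{document}
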